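# Weakly Aggregative Modal Logic: Introspection and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weakly aggregative modal logics $\mathbb K_n$ replace the aggregation axiom of normal modal logic by a pigeonhole principle. They are decidable, and we show that the introspection axioms of epistemic logic change this. For $n\ge2$, every logic between $\mathbb K_n4$ and $\mathbb K_n\mathtt T4$, the weakly aggregative versions of K4 and S4, is undecidable. For $n\ge3$, so are $\mathbb K_n5$ and $\mathbb K_n45$, with or without the seriality axiom $\Diamond\top$. None of the named introspective systems has the finite model property. For $n\geq 3$, this determines which extensions of $\mathbb K_n$ by $\Diamond\top$, $\mathtt T$, $\mathtt B$, $4$ and $5$ are decidable.

## 1 Introduction

A painter has a shelf full of tins of grey paint. She tells you two things:

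- The shade you want can be mixed from the tins on the shelf.
- Every tin has at least two of the properties *cheap*, *matt* and *waterproof*.

Can your shade be mixed from tins that all share one of these properties? It can. The lightest and the darkest tin are enough to mix it, and these two have a property in common.

Read $\Diamond\varphi$ as "this shade can be mixed from paints with property $\varphi$". Black and white together give shades that neither gives alone, so $\Diamond(p\lor q)\to\Diamond p\lor\Diamond q$ fails. This formula is the dual of the aggregation axiom $\mathtt C:\Box p\land\Box q\to\Box(p\land q)$. What the story supports is the dual of the case $n=2$ of
$$\mathtt K_n:\quad \Box p_0\land\dots\land\Box p_n\to\Box\bigvee_{0\le i<j\le n}(p_i\land p_j).$$
Moreover, every paint is a mixture of itself, and mixing mixtures gives nothing new:
$$\mathtt T:\ p\to\Diamond p,\qquad\qquad 4:\ \Diamond\Diamond p\to\Diamond p.$$
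With $\mathtt C$ in place of $\mathtt K_2$, we would have the decidable logic S4 [13]. We will see that no algorithm can tell what follows from the painter's three principles.

The logics $\mathbb K_n$ based on $\mathtt K_n$ come from the work of Schotch and Jennings [15] on reasoning with conflicting information. Apostoli and Brown [3] proved their completeness, and Apostoli [2] extended it to first-degree axioms. Liu, Wang and Ding [12] (see also [6]) proved a van Benthem–Rosen theorem and the failure of Craig interpolation. They proposed to investigate interpolation in stronger systems, mentioning the axioms $4$ and $\mathtt T$. The present paper concerns a more basic property of those systems, their decidability.

The known results suggest that this should be unproblematic. With full aggregation, the usual logics of knowledge and belief are decidable [5]. With no aggregation, satisfiability is in NP, also in the presence of introspection [16]. Each $\mathbb K_n$ is PSPACE-complete [1]. Ding, Liu and Wang [7] identify the limit of a family of weakly aggregative logics with $\mathtt T$ and $4$ as the logic of hypergraphs, and prove it decidable. To my knowledge, the following two questions have not been answered for any fixed $n\ge2$:

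- Does $\mathbb K_n$ remain decidable with positive introspection, axiom $4$?
- Does it remain decidable with negative introspection, axiom $5$?

We answer the first negatively for all $n\ge2$ and the second negatively for all $n\ge3$. Both results cover whole intervals of logics, including the logics of the corresponding finite frames. In these cases, an introspective agent who combines information only in part has an undecidable logic, although both extremes are decidable.

The proofs are reductions from tiling problems. They start from the device behind the interpolation counterexamples in [12]: $n$ incompatible boxed formulas use up all $n$ places of a successor tuple. Section 3 lets one point compare two independent branches, an idea familiar from distributed synthesis [14]. Section 4 uses a variant of the spy point of hybrid logic [4]. The closest undecidability results I know concern an associative *binary* modality [10, 9]. Our language has a single unary modality.

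Section 2 collects the tools. Section 3 treats axiom $4$. Section 4 treats axiom $5$ and gives the classification, and Section 5 lists the cases that remain open.

## 2 Preliminaries

### 2.1 Weakly Aggregative Modal Logic

We use the basic modal language with countably many letters, and $\Diamond=\neg\Box\neg$. The truth set of $\varphi$ in a model is written $\|\varphi\|$.

**Definition 1 ($n$-frames).** An *$n$-frame* is a nonempty set $W$ with a relation $R\subseteq W^{n+1}$. For $S\subseteq W$ let
$$c(S)=\{x\mid Rxy_1\dots y_n\text{ for some }y_1,\dots,y_n\in S\}.$$
We say that $x$ *sees* $S$ if $x\in c(S)$. An *$n$-model* adds a valuation, and $\|\Diamond\varphi\|=c(\|\varphi\|)$.

The operator $c$ is monotone, $c(\emptyset)=\emptyset$, and a point that sees $S$ sees a subset of $S$ with at most $n$ elements. Every operator with these three properties comes from an $n$-frame: put $Rxy_1\dots y_n$ iff $x\in c(\{y_1,\dots,y_n\})$. We therefore specify frames by their operators.

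**Definition 2 (Logics).** A *logic* is a set of formulas that contains the tautologies and is closed under modus ponens, substitution, necessitation and the monotonicity rule $\varphi\to\psi\,/\,\Box\varphi\to\Box\psi$. For a set $X$ of axioms from the table below, $\mathbb K_nX$ is the least logic containing $\mathtt K_n$ and $X$. The set of formulas valid on a class $\mathcal C$ of $n$-frames is $\mathrm{Log}\,\mathcal C$.

| Axiom | Formula | Frame condition |
|---|---|---|
| $\mathtt P$ | $\Diamond\top$ | *serial*: $c(W)=W$ |
| $\mathtt T$ | $p\to\Diamond p$ | *reflexive*: $S\subseteq c(S)$ |
| $4$ | $\Diamond\Diamond p\to\Diamond p$ | *transitive*: $c(c(S))\subseteq c(S)$ |
| $5$ | $\Diamond p\to\Box\Diamond p$ | *Euclidean*: if some point sees both $S$ and $S'$, then some point of $S'$ sees $S$ |
| $\mathtt B$ | $p\to\Box\Diamond p$ | (not needed) |

Each frame condition makes its axiom valid. Since $\mathbb K_n$ is sound and complete for the class of all $n$-frames [3], it proves
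$$\Diamond(\varphi_1\lor\dots\lor\varphi_m)\to\bigvee_{1\le i_1,\dots,i_n\le m}\Diamond(\varphi_{i_1}\lor\dots\lor\varphi_{i_n}).\tag{$*$}$$
A standard canonical model argument now gives the completeness we need.

**Proposition 1.** *Every $\mathbb K_n4$-consistent formula is satisfiable on a transitive $n$-frame. Every $\mathbb K_n5$-consistent formula is satisfiable on a Euclidean $n$-frame.*

*Proof.* Let $W$ be the Stone space of maximal consistent sets of the logic, with basic clopen sets $[\psi]=\{x\mid\psi\in x\}$. Put $Rxy_1\dots y_n$ iff $\Diamond\psi\in x$ for all $\psi\in y_1\cap\dots\cap y_n$. We claim that for topologically closed $S$,
$$x\in c(S)\iff \Diamond\psi\in x\text{ whenever }S\subseteq[\psi].\tag{$\dagger$}$$
Left to right is immediate, and both sides fail for $S=\emptyset$.

Suppose $S\ne\emptyset$ and $x\notin c(S)$. Every tuple in $S^n$ lies in some $[\psi]^n$ with $\Diamond\psi\notin x$. By compactness, finitely many such formulas $\psi_1,\dots,\psi_r$ suffice. Let $\varphi_1,\dots,\varphi_m$ be the conjunctions $\pm\psi_1\land\dots\land\pm\psi_r$ that belong to some point of $S$. Every disjunction $\varphi_{i_1}\lor\dots\lor\varphi_{i_n}$ implies some $\psi_j$. So $\Diamond\bigvee_i\varphi_i\notin x$ by $(*)$, although $S\subseteq[\bigvee_i\varphi_i]$. This proves $(\dagger)$.

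Taking $S=[\varphi]$ gives the truth lemma $\|\varphi\|=[\varphi]$. The two frame conditions need only be checked for finite sets, which are closed.

With axiom $4$, let $x\in c(c(S))$ and $S\subseteq[\psi]$. Then $\Diamond\Diamond\psi\in x$, so $\Diamond\psi\in x$. Hence $x\in c(S)$ by $(\dagger)$.

With axiom $5$, let $x$ see $S$ and $S'$, and suppose no $y\in S'$ sees $S$. For each $y\in S'$ choose $\psi_y$ with $S\subseteq[\psi_y]$ and $\Diamond\psi_y\notin y$. For $\psi=\bigwedge_y\psi_y$ we get $\Diamond\psi\land\Diamond\neg\Diamond\psi\in x$, contradicting $5$. ∎

Two abbreviations let us specify a successor tuple place by place:
$$[\chi:\varphi_1,\dots,\varphi_n]=\bigwedge_{i}\Box(\chi\to\varphi_i),\qquad
\langle\varphi_1,\dots,\varphi_n\rangle=\Diamond\bigvee_i\varphi_i\ \land\ \Big[\bigvee_i\varphi_i:\varphi_1,\dots,\varphi_n\Big].$$

**Lemma 1.** *Let $\varphi_1,\dots,\varphi_n$ have pairwise disjoint truth sets in an $n$-model.*

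1. *If $x\models[\chi:\varphi_1,\dots,\varphi_n]$ and $x$ sees $S\subseteq\|\chi\|$, then $x$ sees some $\{y_1,\dots,y_n\}\subseteq S$ with $y_i\models\varphi_i$ for all $i$.*
2. *If $x\models\langle\varphi_1,\dots,\varphi_n\rangle$, then $x$ sees some $\{y_1,\dots,y_n\}$ with $y_i\models\varphi_i$ for all $i$.*

*Proof.* In (1), $x$ sees some $S_0\subseteq S$ with $|S_0|\le n$. Since $x\models\Box(\chi\to\varphi_i)$, some $y_i\in S_0$ satisfies $\varphi_i$. These $n$ points are distinct, so they exhaust $S_0$. Item (2) is a special case. ∎

### 2.2 Tilings

A *domino system* $\mathcal D=(D,H,V)$ is a finite set of tiles with relations $H,V\subseteq D^2$. A *tiling* of a subset of $\mathbb Z^2$, or of a torus $\mathbb Z_N^2$, is a map $\tau$ into $D$ such that
$$(\tau(i,t),\tau(i+1,t))\in H,\qquad(\tau(i,t),\tau(i,t+1))\in V$$
whenever both cells are in the domain. A system that tiles arbitrarily large squares tiles $\mathbb Z^2$, by König's lemma. A system that tiles $\mathbb Z_N^2$ tiles $\mathbb Z_{mN}^2$ for all $m\ge1$.

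**Fact (Gurevich and Koryakov [8]).** *No decidable set of domino systems contains all systems that tile some torus and only systems that tile $\mathbb Z^2$.*

**Lemma 2.** *Let $L_0$ be a logic and $\mathcal C$ a class of $n$-frames. Suppose a formula $\theta_{\mathcal D}$ can be computed from each $\mathcal D$ so that:*

1. *if $\theta_{\mathcal D}$ is $L_0$-consistent, then $\mathcal D$ tiles $\mathbb Z^2$;*
2. *if $\mathcal D$ tiles a torus, then $\theta_{\mathcal D}$ is satisfiable on a frame in $\mathcal C$.*

*Then every logic $L$ with $L_0\subseteq L\subseteq\mathrm{Log}\,\mathcal C$ is undecidable.*

*Proof.* Otherwise $\{\mathcal D\mid\neg\theta_{\mathcal D}\notin L\}$ would contradict the Fact. ∎

Each reduction uses a finite set of *labels*. We take a fresh letter for each label, and use the label as a name for the formula saying that its letter is true and all other label letters are false. Tiles are treated in the same way, with separate letters. Thus a point has at most one label and at most one tile.

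## 3 Positive introspection

Fix $n\ge2$. The following example shows the mechanism.

**Example 1.** In a transitive $2$-frame, suppose $w$ sees $\{x,y\}$, $x$ sees $\{x',k\}$ and $y$ sees $\{y',l\}$. Then $w$ sees $\{x',y',k,l\}$, so it sees a subset with at most two elements. Formulas true at $w$ can force this subset to be $\{x',y'\}$. By repeating the step, $w$ follows two chains side by side and can compare their tiles.

The chains will be the columns of a tiling. The extra points $k,l$, which we call keys, matter when we build models. Transitivity also lets one chain run ahead of the other, and the keys record that this has happened.

**Definition 3.** Let $N$ be a positive multiple of $3$ or $\infty$, where $\mathbb Z_\infty=\mathbb Z$. The graph $G_N$ has vertices $a_t$, $b_t$ and *grid vertices* $g_{i,t}$, for $i,t\in\mathbb Z_N$. There are nine *keys* $\sigma_t,\mu_t,\gamma_t$, whose subscripts are read modulo $3$. We call $t$ the *time* of the vertex or key. The edges, each carrying a key, are
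$$a_t\xrightarrow{\sigma_t}b_{t+1},\qquad b_t\xrightarrow{\mu_t}a_{t+1},\qquad a_t\xrightarrow{\mu_t}g_{t+1,t+1},\qquad g_{i,t}\xrightarrow{\gamma_t}g_{i,t+1}.$$
The *couples* are the sets $\{a_t,b_t\}$, $\{g_{t,t},a_t\}$ and $\{g_{i,t},g_{i+1,t}\}$. A *move* is an unordered pair of edges $u\to u'$, $v\to v'$ such that $\{u,v\}$ and $\{u',v'\}$ are couples.

There are four kinds of moves.

| | From | To | Keys |
|---|---|---|---|
| M1 | $a_t,\ b_t$ | $b_{t+1},\ a_{t+1}$ | $\sigma_t,\ \mu_t$ |
| M2 | $a_t,\ b_t$ | $g_{t+1,t+1},\ a_{t+1}$ | $\mu_t,\ \mu_t$ |
| M3 | $g_{t,t},\ a_t$ | $g_{t,t+1},\ g_{t+1,t+1}$ | $\gamma_t,\ \mu_t$ |
| M4 | $g_{i,t},\ g_{i+1,t}$ | $g_{i,t+1},\ g_{i+1,t+1}$ | $\gamma_t,\ \gamma_t$ |

If each member of a couple takes an edge, the result is a move, with one exception. The *exceptional pair* starts from $\{g_{t,t},a_t\}$, and $a_t$ takes its $\sigma$-edge.

Reducing subscripts modulo $3$ sends each vertex $u$ of $G_N$ to a vertex $\bar u$ of $G_3$. This preserves edges with their keys, couples and moves.

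The labels in this section are the vertices of $G_3$, the keys, and $n-2$ *fillers* $f_1,\dots,f_{n-2}$. We write $\vec f$ for the list of fillers and $f$ for their disjunction. For $n=2$ the list is empty and $f=\bot$.

**Definition 4.** Strengthen the labels of fillers and vertices as follows:
$$\begin{aligned}
f_j^+&=f_j\land\Diamond f,\\
u^+&=u\land\bigwedge_{u\xrightarrow{k}u'}\langle u',k,\vec f\,\rangle\qquad\text{for }u\in\{a_t,b_t\},\\
g_{i,t}^+&=g_{i,t}\land\bigvee_{(d,d')\in V}\big(d\land\langle g_{i,t+1}\land d',\gamma_t,\vec f\,\rangle\big).
\end{aligned}$$
Let $\theta_{\mathcal D}$ be the conjunction of:

- **(A1)** $\langle a_0^+,b_0^+,\vec f^{\,+}\rangle$;
- **(A2)** $[\,u'\lor v'\lor k\lor l\lor f:(u')^+,(v')^+,\vec f^{\,+}]$, for each move $u\xrightarrow{k}u'$, $v\xrightarrow{l}v'$ of $G_3$;
- **(A3)** $\neg\Diamond\big((g_{i,t}\land d)\lor(g_{i+1,t}\land d')\lor f\big)$, for $i,t\in\mathbb Z_3$ and $(d,d')\in D^2\setminus H$.

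**Lemma 3.** *If $\theta_{\mathcal D}$ is satisfiable on a transitive $n$-frame, then $\mathcal D$ tiles $\mathbb Z^2$.*

*Proof.* Let $w\models\theta_{\mathcal D}$. Call points $x,y$ *linked* if $w$ sees $\{x,y,z_1,\dots,z_{n-2}\}$ for some points $z_j\models f_j^+$. For a key $k$, call $x'$ a *$k$-successor* of $x$ if $x$ sees $\{x'\}\cup\|k\lor f\|$.

*Claim.* Let $u\xrightarrow{k}u'$, $v\xrightarrow{l}v'$ be a move of $G_3$, and let $x,y$ be linked. Suppose $x'\models u'$ is a $k$-successor of $x$, and $y'\models v'$ is an $l$-successor of $y$. Then $x'\models(u')^+$, $y'\models(v')^+$, and $x',y'$ are linked.

To see this, put $S=\{x',y'\}\cup\|k\lor l\lor f\|$. Both $x$ and $y$ see $S$. So does each $z_j$, since it satisfies $\Diamond f$. By transitivity, $w$ sees $S$. By (A2) and Lemma 1, $w$ sees a set of $n$ points of $S$ satisfying $(u')^+,(v')^+,\vec f^{\,+}$ respectively. The only points of $S$ with labels $u'$ and $v'$ are $x'$ and $y'$. This proves the Claim.

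Now consider the part of $G_\infty$ reachable from $a_0$ and $b_0$:
$$Q=\{a_t,b_t\mid t\ge0\}\cup\{g_{i,t}\mid1\le i\le t\}.$$
By induction on time we choose points $x_u\models\bar u^+$, for $u\in Q$, so that $x_u,x_v$ are linked for each couple $\{u,v\}\subseteq Q$. At time $0$, use (A1) and Lemma 1.

Each $u'\in Q$ of time $t+1$ has exactly one incoming edge $u\xrightarrow{k}u'$ with $u\in Q$. As $x_u\models\bar u^+$, Lemma 1 provides a $k$-successor $x_{u'}$ of $x_u$ with label $\bar u'$. If $u$ is a grid vertex, we choose it so that the tiles of $x_u$ and $x_{u'}$ are related by $V$.

By M1–M4, each couple in $Q$ of time $t+1$ is reached by a move from a couple in $Q$. Also, each vertex of $Q$ belongs to a couple in $Q$. So the Claim completes the induction step.

For $1\le i\le t$, let $\tau(i,t)$ be the tile of $x_{g_{i,t}}$. The vertical condition holds by construction. The horizontal condition holds by (A3), because horizontal neighbours are linked. The domain of $\tau$ contains arbitrarily large squares. ∎

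For the converse we need a transitive frame in which $w$ is never forced to compare the wrong cells.

**Definition 5.** Let $N$ be a finite positive multiple of $3$. The set $W$ consists of the vertices of $G_N$, the nine keys, the set $F$ of fillers, and one further point $w$. Two keys *clash* if their times differ, or if one is a $\sigma$-key and the other a $\gamma$-key. The *supports* are the following two-element sets:

- **(S1)** the couples;
- **(S2)** $\{u',v\}$, where $u\to u'$, $v\to v'$ is a move;
- **(S3)** $\{k,v\}$, where $v$ is a vertex of time $t$ and $k$ a key of time $t+1$ modulo $3$;
- **(S4)** $\{k,v\}$, where $v$ is a grid vertex and $k$ a $\sigma$-key.

If $S\subseteq W$ contains two clashing keys, put $c_0(S)=W$. Otherwise put
$$c_0(S)=S\ \cup\ \{u\mid u\xrightarrow{k}u'\text{ for some }k,u'\in S\}\ \cup\ \{w\mid S\text{ includes a support}\}.$$

The operator $c_0$ is monotone, $S\subseteq c_0(S)$, and $c_0(\emptyset)=\emptyset$. Every point of $c_0(S)$ lies in $c_0(S_0)$ for some $S_0\subseteq S$ with $|S_0|\le2$.

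**Lemma 4.** *$c_0(c_0(S))=c_0(S)$ for every $S\subseteq W$.*

*Proof.* This is clear if $S$ contains clashing keys. It is also clear if $S$ contains no key, since then at most $w$ is added. So assume that $S$ contains keys, no two of which clash. They have a common time $t$. All times in this proof are read modulo $3$.

The set $S'=c_0(S)$ has the same keys as $S$. Call the vertices in $S'\setminus S$ *new*. They have time $t$. An edge whose key is in $S$ ends at time $t+1$, so it does not end in a new vertex. Hence applying $c_0$ to $S'$ adds no vertex.

It remains to show that if $S'$ includes a support $Z$, then $S$ includes a support. We may assume that $Z$ contains a new vertex $u$. Fix an edge $u\xrightarrow{k}u'$ with $k,u'\in S$.

*Case (S1).* Here $Z=\{u,v\}$ is a couple.

- Suppose $v$ is new too, with $v\xrightarrow{l}v'$ and $l,v'\in S$. Since $k$ and $l$ do not clash, the two edges are not the exceptional pair. So $\{u',v'\}\subseteq S$ is a couple.
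- Suppose $v\in S$. Choose an edge leaving $v$ that is not a $\sigma$-edge. If it forms a move with $u\to u'$, then $\{u',v\}\subseteq S$ is a support of type (S2). Otherwise $k$ is a $\sigma$-key and $v$ is a grid vertex, so $\{k,v\}\subseteq S$ has type (S4).

*Case (S2).* Here $Z=\{r',s\}$ for a move $r\to r'$, $s\to s'$. The two vertices of $Z$ have different times, so the one other than $u$ is in $S$.

- If $u=r'$, then $s$ has time $t-1$, and $\{k,s\}\subseteq S$ has type (S3).
- If $u=s$, consider the edges $r\to r'$ and $s\to u'$. If they form a move, then $\{r',u'\}\subseteq S$ is a couple. Otherwise they are the exceptional pair. The original move is then M3, so $r\to r'$ is not the $\sigma$-edge. Thus $k$ is a $\sigma$-key and $r'$ is a grid vertex, and $\{k,r'\}\subseteq S$ has type (S4).

*Case (S3).* The key in $Z$ would have time $t+1$ and clash with $k$. This is impossible.

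*Case (S4).* The vertex $u$ would be a grid vertex, so $k$ would be a $\gamma$-key and clash with the key in $Z$. This is impossible too. ∎

**Lemma 5.** *If $\mathcal D$ tiles a torus, then $\theta_{\mathcal D}$ is satisfiable on a finite reflexive transitive $n$-frame. If $n\ge3$, it is also satisfiable on a finite serial transitive Euclidean $n$-frame.*

*Proof.* Let $\tau$ tile $\mathbb Z_N^2$, where $3$ divides $N$. Define two operators on $W$, the second only for $n\ge3$:
$$c_1(S)=\begin{cases}c_0(S)&\text{if }F\subseteq S,\\ S&\text{otherwise,}\end{cases}\qquad\quad
c_2(S)=\begin{cases}c_0(S)&\text{if }F\subseteq S,\\ \emptyset&\text{otherwise.}\end{cases}$$
Since $|F|=n-2$, both define $n$-frames, and both are transitive by Lemma 4. The first is reflexive and the second is serial. The second is also Euclidean: if $c_2(S)$ and $c_2(S')$ are nonempty, then $f_1\in S'\cap c_2(S)$.

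Give each vertex $u$ the label $\bar u$, each key and filler its own label, and $w$ no label. Give $g_{i,t}$ the tile $\tau(i,t)$. The following checks apply to both frames.

*Every vertex and filler satisfies its strengthened label.* Each filler sees $F$. Next consider an edge $u\xrightarrow{k}u'$ of $G_N$. Let $\varphi$ be the label of $u'$, conjoined with the tile of $u'$ if $u$ is a grid vertex. Then $u$ sees $\|\varphi\|\cup\{k\}\cup F$, a set that has only one key and does not contain $u$. If we remove $\|\varphi\|$, or $k$, or a filler, then $u$ no longer sees the set. So $u\models\langle\varphi,k,\vec f\,\rangle$. Every edge of $G_3$ leaving $\bar u$ is the image of an edge leaving $u$, so $u\models\bar u^+$. We may now ignore the superscripts $+$.

*(A1) and (A2) hold at $w$.* For a move of $G_3$ starting at time $t$, let $S=\|u'\lor v'\lor k\lor l\lor f\|$. Its keys have time $t$ and do not clash, and its vertices have time $t+1$ modulo $3$. So $S$ includes no support of type (S2) or (S3). It includes none of type (S4), since a $\sigma$-key occurs only in M1, whose targets are not grid vertices.

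Thus every support in $S$ is a couple, and the members of a couple have different labels. If we remove from $S$ all points labelled $u'$, or all points labelled $v'$, or a filler, then $w$ does not see the remainder. This is (A2). The same argument gives the boxed conjuncts of (A1). Its diamond holds because $w$ sees $\{a_0,b_0\}\cup F$.

*(A3) holds at $w$.* The truth set under the diamond contains no keys, and its vertices have the same time modulo $3$. A support in it would be a couple $\{g_{j,s},g_{j+1,s}\}$ with $\{j,j+1\}=\{i,i+1\}$ modulo $3$. Then $j\equiv i$, so $(\tau(j,s),\tau(j+1,s))=(d,d')\notin H$. This is impossible. ∎

Proposition 1 and Lemmas 2, 3 and 5 now give the first main result.

**Theorem 1.** *Let $L\supseteq\mathbb K_n4$ be a logic. Then $L$ is undecidable in each of the following cases:*

1. *$n\ge2$, and $L$ is valid on all finite reflexive transitive $n$-frames;*
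2. *$n\ge3$, and $L$ is valid on all finite serial transitive Euclidean $n$-frames.*

*In particular, every logic between $\mathbb K_n4$ and $\mathbb K_n\mathtt T4$ is undecidable for $n\ge2$, and so is every logic between $\mathbb K_n4$ and $\mathbb K_n\mathtt P45$ for $n\ge3$.*

**Remark 1.** The formula $\theta_{\mathcal D}$ has modal depth two, so undecidability already occurs at that depth.

**Remark 2.** Consider Boolean algebras with a monotone operator $c$ such that $c0=0$, $x\le cx=ccx$ and
$$c(x\lor y\lor z)=c(x\lor y)\lor c(x\lor z)\lor c(y\lor z).$$
This identity holds on $2$-frames. Applied to $p\land q$, $p\land r$ and $q\land r$, it yields the dual of $\mathtt K_2$. By Theorem 1, these algebras have an undecidable equational theory. With $c(x\lor y)=cx\lor cy$ instead, they are the closure algebras of [13], whose equational theory is decidable.

## 4 Negative introspection

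Theorem 1 covers $\mathbb K_n45$ for $n\ge3$, but its proof relies on transitivity. For axiom $5$ alone we need another mechanism. If a point sees two tuples, then some member of the first sees the second. By forbidding all members but one to do so, we decide which member it is. This will close the squares of a grid.

Fix $n\ge3$, and let $\mathbf h=(1,0)$ and $\mathbf v=(0,1)$. The labels are now $o$ and $\ell_{z,j}$, for $z\in\mathbb Z_4^2$ and $1\le j\le n$. Put $\chi_z=\bigvee_j\ell_{z,j}$.

**Definition 6.** For $z\in\mathbb Z_4^2$ and $d\in D$ let
$$m_{z,d}=\Box\Big(\chi_{z+\mathbf h}\to\ell_{z+\mathbf h,1}\land\bigvee_{(d,d')\in H}d'\Big)\ \land\ \Box\Big(\chi_{z+\mathbf v}\to\ell_{z+\mathbf v,1}\land\bigvee_{(d,d')\in V}d'\Big).$$
Then define
$$\begin{aligned}
\ell_{z,1}^+&=\ell_{z,1}\land\Diamond\chi_{z+\mathbf h}\land\Diamond\chi_{z+\mathbf v}\land\Diamond\chi_{z+\mathbf h+\mathbf v}\land\bigvee_{d\in D}(d\land m_{z,d}),\\
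\ell_{z,j}^+&=\ell_{z,j}\land\neg\Diamond o\land\neg\Diamond\chi_{z+\mathbf h}\land\neg\Diamond\chi_{z+\mathbf v}\qquad(j\ge2),\\
\zeta&=\bigwedge_z[\chi_z:\ell_{z,1}^+,\dots,\ell_{z,n}^+],\\
\eta_{\mathcal D}&=\Diamond(o\land\zeta)\land\Diamond\chi_{(0,0)}.
\end{aligned}$$

**Lemma 6.** *If $\eta_{\mathcal D}$ is satisfiable on a Euclidean $n$-frame, then $\mathcal D$ tiles $\mathbb Z^2$.*

*Proof.* Let $w\models\eta_{\mathcal D}$. Put $O=\|o\land\zeta\|$ and $U=c(O)$, so that $w\in U$. A *$z$-block* is a set $\{y_1,\dots,y_n\}$ with $y_j\models\ell_{z,j}^+$ for all $j$. Its *head* is $y_1$. We make three observations.

(a) *If $x\in U$ and $x\models\Diamond\chi_z$, then $x$ sees a $z$-block.* Let $\Box\psi$ be a conjunct of $\zeta$. If $x$ saw $\|\neg\psi\|$, then some point of $O$ would see it too, contrary to $O\subseteq\|\zeta\|$. So $x\models\zeta$, and Lemma 1 applies.

(b) *If $x\in U$ sees a block, then its head is in $U$.* Some member of the block sees $O$, and all members but the head satisfy $\neg\Diamond o$.

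(c) *If a point sees a $z$-block $S$ and a $(z+\mathbf h)$- or $(z+\mathbf v)$-block $S'$, then the head of $S$ sees $S'$.* Some member of $S$ sees $S'$, and the definition of $\ell^+_{z,j}$ excludes all members but the head.

We choose a $(z\bmod4)$-block $S_z$ with head $x_z\in U$ for every $z\in\mathbb N^2$. By (a), (b) and the diamonds in $\ell^+_{z,1}$, we can do this recursively so that:

- $w$ sees $S_{(0,0)}$;
- $x_{(i,0)}$ sees $S_{(i+1,0)}$, and $x_{(0,t)}$ sees $S_{(0,t+1)}$;
- $x_z$ sees $S_{z+\mathbf h+\mathbf v}$.

Each block is chosen by exactly one of these clauses.

We show by induction on $i+t$ that, for $z=(i,t)$, the point $x_z$ sees both $S_{z+\mathbf h}$ and $S_{z+\mathbf v}$. By symmetry, consider $S_{z+\mathbf h}$. If $t=0$, this holds by choice. If $t>0$, then $x_{z-\mathbf v}$ sees $S_z$ by the induction hypothesis and sees $S_{z+\mathbf h}$ by choice. So (c) applies.

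Let $\tau(z)$ be the tile of $x_z$. Since $x_z\models m_{z\bmod 4,\,\tau(z)}$, the heads of $S_{z+\mathbf h}$ and $S_{z+\mathbf v}$ carry matching tiles. Hence $\tau$ tiles $\mathbb N^2$. ∎

**Lemma 7.** *If $\mathcal D$ tiles a torus, then $\eta_{\mathcal D}$ is satisfiable on a finite serial Euclidean $n$-frame.*

*Proof.* Let $\tau$ tile $\mathbb Z_N^2$, where $4$ divides $N$. The *parity* of a cell $(i,t)$ is that of $i+t$. Put $I=\mathbb Z_N^2\cup\{*\}$ and $W=I\times\{1,\dots,n\}$, and let $B_e=\{e\}\times\{1,\dots,n\}$ for $e\in I$. Assign to each point $x$ a set $I(x)\subseteq I$ as follows.

| | $j=1$ | $j=2$ | $j\ge3$ |
|---|---|---|---|
| $I(z,j)$ | $\{*,\ z+\mathbf h,\ z+\mathbf v,\ z+\mathbf h+\mathbf v\}$ | cells with the parity of $z$ | $\{z-\mathbf h,\ z-\mathbf v\}$ |
| $I(*,j)$ | even cells | odd cells | $\{*\}$ |

Let $x$ see $S$ iff $B_e\subseteq S$ for some $e\in I(x)$. This defines a finite serial $n$-frame.

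Call $e,e'\in I$ *adjacent* if one of them is $*$, or they are cells of equal parity, or they differ by $\pm\mathbf h$ or $\pm\mathbf v$. The table shows two things:

- Any two elements of a set $I(x)$, equal or not, are adjacent.
- If $e$ and $e'$ are adjacent, then $e\in I(e',j)$ for some $j\le3$.

So if a point sees $B_e$ and $B_{e'}$, then a member of $B_{e'}$ sees $B_e$. Hence the frame is Euclidean.

Give $(*,j)$ the label $o$, give $(z,j)$ the label $\ell_{z\bmod4,\,j}$, and give $(z,1)$ the tile $\tau(z)$. For $j\ge2$, the set $I(z,j)$ contains neither $*$ nor a cell congruent to $z+\mathbf h$ or $z+\mathbf v$ modulo $4$. In $I(z,1)$, the only such cells are $z+\mathbf h$ and $z+\mathbf v$ themselves, and their tiles match $\tau(z)$.

Therefore every point $(z,j)$ satisfies its strengthened label, and $\zeta$ holds everywhere. The point $(-\mathbf h,1)$ sees $B_*$ and $B_{(0,0)}$, so it satisfies $\eta_{\mathcal D}$. ∎

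Proposition 1 and Lemmas 2, 6 and 7 give the second main result.

**Theorem 2.** *For $n\ge3$, every logic $L\supseteq\mathbb K_n5$ that is valid on all finite serial Euclidean $n$-frames is undecidable. In particular, so is every logic between $\mathbb K_n5$ and $\mathbb K_n\mathtt P5$.*

**Corollary 1.** *No finitely axiomatizable logic covered by Theorem 1 or 2 has the finite model property, even with respect to finite neighbourhood frames. The logics of the three classes of finite frames in those theorems are not recursively enumerable.*

*Proof.* A finitely axiomatizable logic with the finite model property is decidable, by enumerating proofs and finite countermodels in parallel. The logic of each of the three classes is undecidable and has a recursively enumerable complement. ∎

We can now classify the standard extensions.

**Theorem 3.** *Let $n\ge3$ and $X\subseteq\{\mathtt P,\mathtt T,\mathtt B,4,5\}$. Then $\mathbb K_nX$ is decidable iff*
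$$X\subseteq\{\mathtt P,\mathtt T\},\quad\text{or}\quad\mathtt B\in X,\quad\text{or}\quad\{\mathtt T,5\}\subseteq X.$$
*In particular, if $X$ contains $4$ or $5$, then $\mathbb K_nX$ is decidable iff it proves $\mathtt C$.*

*Proof.* Lewis [11] showed that a logic is decidable if it is axiomatized by finitely many formulas without nested modalities, with modus ponens, substitution and replacement of equivalents as its rules. This covers $X\subseteq\{\mathtt P,\mathtt T\}$, since our two modal rules can be traded for replacement and the axioms $\Box\top$ and $\Box(p\land q)\to\Box p$.

Together, $\mathtt T$ and $5$ yield $\mathtt B$. It is well known that $\mathtt B$ restores aggregation. Indeed, its dual $\Diamond\Box p\to p$ gives $\Diamond(\Box p\land\Box q)\to p\land q$. Hence $\Box p\land\Box q$ implies $\Box\Diamond(\Box p\land\Box q)$, which implies $\Box(p\land q)$. Whenever $\mathbb K_nX$ proves $\mathtt C$, it is one of the fifteen normal logics of the modal cube, all of which are decidable [5].

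In the remaining cases, $X$ contains $4$ or $5$, omits $\mathtt B$, and does not contain both $\mathtt T$ and $5$.

- If $5\notin X$, then Theorem 1(1) applies.
- If $4,5\in X$, then Theorem 1(2) applies.
- If $4\notin X$, then Theorem 2 applies. ∎

**Remark 3.** The same proof settles $n=2$, except for the four logics $\mathbb K_25$, $\mathbb K_2\mathtt P5$, $\mathbb K_245$ and $\mathbb K_2\mathtt P45$.

## 5 Conclusion

We have shown that weak aggregation is undecidable with positive introspection for $n\ge2$, and with negative introspection for $n\ge3$. Two questions are left open.

The first concerns the four logics of Remark 3. Both of our Euclidean constructions need a third place in each tuple, and I do not know whether two places suffice.

The second concerns the axiom $\Box p\to\Diamond p$, which is stronger than $\Diamond\top$ in the absence of aggregation [12]. Adding it to $\mathbb K_n4$ gives a logic inside $\mathbb K_n\mathtt T4$, so Theorem 1 applies. Our results do not cover its addition to $\mathbb K_n5$ or $\mathbb K_n45$.
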